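\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\s}{\mathbf{s}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\id}{\mathsf{idle}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}

\title{Reaching a Local-Dominance Voting Equilibrium Is PSPACE-Complete for Truth-Biased Voters\\ with Diverse Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the local-dominance model of Plurality voting, a truth-biased or lazy voter uses an uncertainty level $r$ when she considers a strategic move, and a larger level $k$ when she considers giving up her current vote. Meir, Lev and Rosenschein showed that if $n$ such voters share the same $r$, start from the truthful profile, and move one at a time, then they reach an equilibrium within $3nm$ steps, where $m$ is the number of candidates.

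We show that a common $r$ is essential. Under the $\ell_1$ metric, eight lazy voters with two adjacent values of $r$ can cycle under every scheduler, although an equilibrium exists. For truth-biased voters with arbitrary individual levels $r_i<k_i$, who move one at a time, it is PSPACE-complete to decide whether any equilibrium is reachable from the truthful profile. Moreover, there are such games where an equilibrium is reachable, but only in $2^{\Omega(n)}$ steps. PSPACE-completeness, and a lower bound of $2^{\Omega(n^{1/3})}$ steps, also hold under the multiplicative metric.
\end{abstract}

\noindent\emph{Keywords:} Voting equilibrium, Local dominance, Truth bias, Lower bounds

\section{Introduction}

An equilibrium is a convincing prediction only if the players have some way of getting there. This is a main attraction of the \emph{local-dominance} theory of \citet{MLR14}. A voter in that theory looks at the current Plurality scores, regards every score vector within distance $r$ as possible, and changes her vote if another one is never worse and sometimes better. When all voters have the same $r$ and start from the truthful profile, this simple behavior quickly leads to an equilibrium.

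Two refinements make the theory more realistic. The first is \emph{bias}: a voter who sees no chance of affecting the outcome, even within a larger distance $k>r$, returns to her favorite candidate (if she is truth-biased) or abstains (if she is lazy). Meir et al.\ show that $n$ biased voters with a common $r$ still converge from the truthful profile, in at most $3nm$ steps for $m$ candidates. The second refinement is \emph{diversity}: some voters trust the scores more than others. Diverse populations converged in all the simulations of Meir et al., and \citet{Meir15} later proved convergence for diverse unbiased voters in a close variant of the model.

One might therefore expect a population that is both biased and diverse to converge as well, at least if the voters move in a suitable order.

\begin{example}\label{ex:main}
There are three candidates $w,u,b$, and $w$ wins ties. Distances are measured in the $\ell_1$ norm. Eight lazy voters have the following preferences and parameters.
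\begin{center}
\begin{tabular}{l|c|c}
voter & preference & $(r,k)$\\ \hline
$x_0$ & $u\succ w\succ b$ & $(4,5)$\\
$x_1$ & $u\succ w\succ b$ & $(3,4)$\\
$p$ & $w\succ u\succ b$ & $(3,5)$\\
$y$ & $b\succ w\succ u$ & $(4,6)$\\
four others & $w\succ u\succ b$ & $(4,6)$
\end{tabular}
\end{center}
The truthful scores of $(w,u,b)$ are $(5,2,1)$. Voter $y$ compromises on $w$ in order to stop $u$. The larger gap discourages first $x_1$ and then $x_0$, and both abstain. With no challenger left, $p$ abstains too. Now $y$ sees a chance for $b$ and leaves $w$. This brings back $x_0$, then $x_1$, and finally $p$:
\begin{align*}
(5,2,1)&\to(6,2,0)\to(6,1,0)\to(6,0,0)\to(5,0,0)\\
&\to(4,0,1)\to(4,1,1)\to(4,2,1)\to(5,2,1).
\end{align*}
At each step only one voter wants to move, so no order of play escapes the cycle.
\end{example}

\paragraph{Our contribution}
We first verify this example and extend it to any two levels $r,r+1$ with $r\ge3$ (Theorem~\ref{th:cycle}). We then use a longer version of the cycle as a clock that drives an arbitrary space-bounded computation. This yields our main results, which concern truth-biased voters with individual levels $r_i<k_i$ who move one at a time. Deciding whether they can reach an equilibrium from the truthful profile is PSPACE-complete (Theorem~\ref{th:pspace}). When they can, the shortest way may take $2^{\Omega(n)}$ steps (Theorem~\ref{th:exp}). These results are for the $\ell_1$ metric. Theorem~\ref{th:mult} transfers them to the multiplicative metric, with a bound of $2^{\Omega(n^{1/3})}$. Unlike Example~\ref{ex:main}, the hard games use many candidates and many uncertainty levels.

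\section{Desiderata for Voting Dynamics}\label{sec:des}

Among the criteria that \citet{MLR14} propose for a voting model is that its equilibria be computable, or attainable by a natural dynamic. We distinguish three versions of this criterion, all for play that starts at the truthful profile.

\paragraph{Reachability} Some order of play leads to an equilibrium.

\paragraph{Short paths} If an equilibrium is reachable, then one is reachable in polynomially many steps.

\paragraph{Predictability} An observer who knows all preferences and parameters can efficiently decide whether an equilibrium is reachable.

\medskip
Each of these is much weaker than the $3nm$ bound, which holds for every order of play. Nor does the mere existence of a cycle refute any of them, since a cycle may be easy to avoid. We will see that all three fail for diverse biased voters, the last one unless $\mathrm{P}=\mathrm{PSPACE}$.

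\section{Literature Review}

\subsection{Complete information}
Convergence of iterative Plurality voting was studied by \citet{MPRJ10}. Truth-biased voters who know the scores exactly correspond to $r=k=0$. Their games may have no equilibrium, and deciding whether one exists is NP-hard \citep{OMT13}. The condition $k>r$ excludes such voters, and all of our games have equilibria.

The closest complexity result is by \citet{ROLMR15}. They show that, without bias or uncertainty, it is NP-complete to decide whether a given profile is a reachable equilibrium. In their truth-biased model, all reachable equilibria can be found in polynomial time.

\subsection{Voting under uncertainty}
The statement whose limits we study is Proposition~7 in the arXiv version of \citet{MLR14}: if each voter is truth-biased or lazy with parameters $(r,k_i)$, where $k_i>r$, then play from the truthful profile converges within $3nm$ steps.

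\citet{Meir15} allows arbitrary levels $r_i$ and any initial profile. He proves convergence for unbiased voters who move only to undominated candidates, under candidate-wise metrics such as the multiplicative one. \citet{LMOP19} extend this to beliefs in which the possible ties form cliques. They also express truth bias in their framework, but by ties that need not form a clique. \citet{SD26} give convergence results for belief functions.

Cycles are known in neighboring models, including local dominance with several issues \citep{KMRX23}, voters who average over a neighborhood of the scores \citep{SD26}, and synchronous trembling-hand dynamics \citep{WBW26}. Our constructions use the original single-issue model without modification.

\subsection{Games that compute}
Questions about the long-run behavior of best-response dynamics are PSPACE-complete in several classes of succinct games \citep{FP08,MS09}. Reductions of that kind can design the payoffs and the interactions between players. Here each voter has only a ranking and two radii, and sees only the total scores. \citet{Elkind26} proves PSPACE-completeness for sequential Plurality voting with restricted ballots, where voters reason about future moves. Our voters are myopic.

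We use the standard encoding of a Turing machine by a Petri net \citep{JLL77}. The idea of carrying out a machine step by a handshake, in which each token reacts to the presence of another, is borrowed from the immediate observation nets of \citet{ERW19}.

\section{The Formal Model}

\paragraph{Basic notations}
We follow \citet{MLR14}. There are $n$ voters and $m$ candidates. Voter $i$ has a strict order $\succ_i$ over the candidates, with favorite $q_i$. An \emph{action} is a vote for a candidate or, for lazy voters, abstention $\bot$. For a state $\s'\in\mathbb N^m$, let $f(\s',a)$ be the Plurality winner when action $a$ is added to $\s'$. Ties are broken by a fixed order, and $f(\s',\bot)$ is the winner in $\s'$ itself.

\subsection{Local dominance}
The \emph{view} of voter $i$ in a profile is the score vector $\s$ of the other voters' actions. Let $S(\lambda)\subseteq\mathbb N^m$ be the set of states within distance $\lambda$ of her view. Except in Section~\ref{sec:mult}, distance is the $\ell_1$ norm and radii are integers.

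\begin{definition}
Action $a$ \emph{$\lambda$-beats} action $a'$ if $f(\s',a)\succ_i f(\s',a')$ for some $\s'\in S(\lambda)$. It \emph{$\lambda$-dominates} $a'$ if, in addition, $a'$ does not $\lambda$-beat $a$.
\end{definition}

\subsection{Biased voters and equilibria}
The \emph{default action} of a voter is $q_i$ if she is truth-biased, and $\bot$ if she is lazy.

\begin{definition}
A biased voter with parameters $(r,k)$, where $0<r<k$, responds to a profile as follows.
\begin{enumerate}
\item If some candidate $r$-dominates her current action, she votes for her most preferred such candidate.
\item Otherwise, if her current action $k$-beats her default action, she keeps it.
\item Otherwise, she takes her default action.
\end{enumerate}
\end{definition}

A voter \emph{has a move} if her response differs from her current action. A \emph{voting equilibrium} is a profile in which nobody has a move. A \emph{run} starts at the truthful profile $(q_i)_i$, and in each step a scheduler selects one voter who has a move and lets her respond. A profile is \emph{reachable} if it occurs in some run.

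\section{Non-Convergence with Diverse Voters}

\subsection{Responses to a fixed leader}
In all of our games one candidate $w$ leads throughout and is first in the tie-breaking order. Fix a voter with view $\s$ and parameters $(r,k)$. The \emph{deficit} of a candidate $c\ne w$ is $d(c)=s(w)-s(c)$. The voter \emph{likes} $c$ if she ranks it above $w$, and \emph{dislikes} it otherwise. We say that $c$ is
\begin{itemize}
\item \emph{viable} if she likes it and $d(c)\le r$;
\item a \emph{threat} if she dislikes it and $d(c)<r$.
\end{itemize}
The inequalities differ because she can add her own vote to a candidate she likes, whereas a threat has to win without it. The following lemma, proved in the appendix, is all that we use about the response function.

\begin{lemma}\label{lem:resp}
Suppose that all deficits in the voter's view are positive.
\begin{enumerate}
\item[(a)] If she votes for a viable candidate, she stays.
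\item[(b)] Suppose that her action $a$ is $\bot$, or a liked candidate that is not viable. If some candidate is viable, she moves to her most preferred viable candidate. If none is viable and there is a threat, she moves to $w$. If there is neither, she stays when $a\neq\bot$ and $d(a)\le k$, and otherwise takes her default action.
\item[(c)] Suppose that she votes for $w$. If there is a threat, she stays. If there is no threat and her favorite is viable, she moves to her favorite. If there is no threat and no viable candidate, she stays when some disliked $c$ has $d(c)<k$, and otherwise takes her default action.
\end{enumerate}
\end{lemma}

\subsection{A clock}\label{sec:clock}
Fix integers $H\ge2$, $\ell\ge H+2$ and $B\ge3$. The candidates are $w,u,b$ and some \emph{minor} candidates, one of which is called $o$. There are $B+\ell$ fixed votes for $w$, and $B$ fixed votes for each of $u$ and $b$. We will later supply these votes by strategic voters who never move.

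The clock consists of $H+2$ truth-biased voters: the \emph{climbers} $x_0,\dots,x_{H-1}$, and two voters $p$ and $y$. Each ranks her liked candidates as shown, then $w$, and then the rest in any order.
\begin{center}
\begin{tabular}{c|c|c|c}
voter & liked candidates & $r$ & $k$\\ \hline
$x_j$ & $h_j\succ u$ & $\ell-j$ & $\ell-j+1$\\
$p$ & $o$ & $\ell-H+1$ & $\ell+1$\\
$y$ & $b$ & $\ell$ & $\ell+2$
\end{tabular}
\end{center}
We call $h_j$ the \emph{home} of $x_j$. We set $h_0=h_1=o$, and the other homes are minor candidates different from $o$. The candidates $w,u,b,o$ get no votes other than those just described.

The clock has the following \emph{phases}. Climbers who do not vote for $u$ vote for their homes. Scores are given after subtracting $B$.
\begin{center}
\begin{tabular}{l|c|cc|ccc}
 & & \multicolumn{2}{c|}{vote of} & \multicolumn{3}{c}{score of}\\
phase & climbers on $u$ & $p$ & $y$ & $w$ & $u$ & $b$\\ \hline
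$U_j$, $0\le j\le H$ & $x_0,\dots,x_{j-1}$ & $o$ & $b$ & $\ell$ & $j$ & $1$\\
$V$ & all & $w$ & $b$ & $\ell+1$ & $H$ & $1$\\
$D_j$, $0\le j\le H$ & $x_0,\dots,x_{j-1}$ & $w$ & $w$ & $\ell+2$ & $j$ & $0$\\
$E$ & none & $o$ & $w$ & $\ell+1$ & $0$ & $0$
\end{tabular}
\end{center}
Their cyclic order is $U_0,\dots,U_H,V,D_H,\dots,D_0,E$. We say that the \emph{alarm is on} if some minor candidate has $B+1$ votes.

\begin{lemma}\label{lem:clock}
Suppose that the clock is in some phase, and no minor candidate has more than $B+1$ votes. If the alarm is on and the phase is $D_0$ or $E$, then no clock voter has a move. Otherwise exactly one clock voter has a move, and it leads to the next phase.
\end{lemma}
\begin{proof}
All deficits are positive, so Lemma~\ref{lem:resp} applies. Each of $x_0,x_1,p$ sees at most two votes for $o$, so $d(o)>\ell$. For $j\ge2$, climber $x_j$ sees $d(h_j)\ge\ell-1>\ell-j$. Thus only $u$ can be viable for a climber, and nothing is viable for $p$.

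\emph{The climbers.} Their disliked candidates have deficit at least $\ell-1$ in the phases $U_j$, and at least $\ell$ in the other phases. Hence only $x_0$ can see a threat, and only in a phase $U_j$. There $u$ is viable for her, so threats never affect a climber.

Suppose that $x_i$ is at home. She sees $d(u)=\ell-j$ in $U_j$ and $d(u)=\ell-j+2$ in $D_j$, where $j\le i$, and $d(u)=\ell+1$ in $E$. So $u$ is viable for her exactly in $U_i$. She moves to $u$ in that phase, and stays in the others.

Suppose that $x_i$ votes for $u$. She sees $d(u)=\ell-j+1$ in $U_j$ and $d(u)=\ell-j+3$ in $D_j$, where $j>i$, and $d(u)=\ell-H+2$ in $V$. This exceeds $k=\ell-i+1$ exactly in $D_{i+1}$. She goes home in that phase, and stays in the others.

\emph{Voter $p$.} In $U_j$ and $E$ she votes for $o$, and moves to $w$ if and only if a disliked candidate has deficit at most $\ell-H$. Since $H\ge2$, this happens exactly in $U_H$. In $V$ she stays, as $u$ is still a threat. In $D_j$ she sees $B+\ell+1$ votes for $w$, and stays if and only if a disliked candidate has at least $B+1$ votes. So she returns to $o$ exactly in $D_0$ with the alarm off.

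\emph{Voter $y$.} In $U_j$ she sees $d(b)=\ell$ and stays. In $V$ she sees $d(b)=\ell+1$ and $d(u)=\ell+1-H<\ell$, so she moves to $w$. In $D_j$ she sees $d(b)=\ell+1$ and $d(u)\le\ell+1<k$, so she stays. In $E$ she sees $d(b)=d(u)=\ell$. Then $b$ is viable, and there is a threat exactly when the alarm is on. So she returns to $b$ if the alarm is off, and stays otherwise.
\end{proof}

\begin{theorem}\label{th:cycle}
For every $r\ge3$ there is a game with three candidates and $r+5$ lazy voters, where $r_i\in\{r,r+1\}$ and $k_i>r_i$ for all $i$, such that under the $\ell_1$ metric exactly one voter has a move in every reachable profile. Hence no scheduler converges, even if it may select several voters at once. The game has a voting equilibrium.
\end{theorem}
\begin{proof}
Take the clock with $H=2$ and $\ell=r+1$, but with $B=0$, no minor candidates, and lazy voters. Abstention replaces the vote for $o$. The proof of Lemma~\ref{lem:clock} still applies: it used $B\ge3$ only to show that $o$ is not viable, and Lemma~\ref{lem:resp}(b) covers abstention.

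The $\ell$ fixed votes come from lazy voters who rank $w$ first and have parameters $(\ell,\ell+2)$. In every phase they see positive deficits and $d(u)\le\ell+1$, so they stay by Lemma~\ref{lem:resp}(c). The truthful profile is phase $V$, and the alarm is never on. This proves the first claim.

Now let the two climbers abstain and let all others vote truthfully, so the scores of $(w,u,b)$ are $(\ell+1,0,1)$. The climbers and $y$ see no viable candidate and no threat, and $y$ sees $d(b)=\ell+1\le k$. The voters on $w$ see $d(b)=\ell-1<k$. By Lemma~\ref{lem:resp}, this is an equilibrium.
\end{proof}

Example~\ref{ex:main} is the case $r=3$.

\section{The Complexity of Reaching an Equilibrium}

\subsection{An intuitive description}
As the climbers leave their homes, the minor candidates lose votes in an order that we are free to choose. Consider an additional voter, with a larger radius, who likes only minor candidates. For her, each of them stops being viable at a certain moment of the cycle. If a second such voter supports the candidate, that moment is postponed until one more of its climbers leaves.

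These voters can therefore pass information to one another, and the clock is unaffected until they set off the alarm. The difficulty is that the clock does not wait for them: the scheduler may select them at any moment, or ignore them for many cycles. We first describe their possible moves by a one-player game. We then show that this game can simulate a machine, and that no choice of moves can skip a step of the computation.

\subsection{Deadline games}

\begin{definition}
A \emph{deadline game} has a finite set $C$ of \emph{cells} and a set of \emph{tokens}, each of class 1 or 2. Every token has a \emph{list} of distinct cells, and a \emph{word} that consists of two occurrences of each cell on its list. A cell is on the list of at most one token of each class. A target cell $z$ is on two lists.

Each token initially stands on the first cell of its list, its \emph{start cell}, which is on no other list. Some start cells also hold one \emph{guard}. Tokens and guards are called \emph{pieces}.

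For a token $g$ and a cell $c$ on its list, the \emph{deadline} of $c$ is the position in $g$'s word of the first occurrence of $c$ if no piece other than $g$ stands on $c$, and of the second occurrence otherwise. There are two kinds of moves.
\begin{itemize}
\item A token chooses an integer \emph{time} $t$ that is at least the deadline of its current cell. It goes to the first cell on its list whose deadline exceeds $t$. If there is none, it leaves the game for good.
\item A guard that is alone on its cell leaves the game for good.
\end{itemize}
The game is \emph{won} when two tokens stand on $z$.
\end{definition}

A token always moves to a cell with a later deadline. Its deadline can become earlier again only when a companion leaves it. The guards are needed because a truthful voter starts at the top of her list.

By a \emph{machine} we mean a deterministic Turing machine, together with an input, whose head stays within the $\nu$ squares of the input. Deciding whether a machine accepts is PSPACE-complete \citep[problem AL3]{GJ79}.

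\begin{proposition}\label{prop:machine}
From a machine one can construct in polynomial time a deadline game that can be won if and only if the machine accepts. If it accepts after $\tau$ steps, then every win takes at least $\tau$ moves. For a fixed transition table, the game has $O(\nu)$ cells.
\end{proposition}

The proof does not involve voting, and is deferred to the appendix.

\subsection{From deadline games to elections}

\begin{proposition}\label{prop:embed}
From a deadline game and an integer $B\ge10$ one can construct, in time polynomial in $|C|$ and $B$, a voting game with $O(|C|)$ candidates and $O(B|C|)$ truth-biased voters, together with one of its equilibria, such that:
\begin{enumerate}
\item if the deadline game can be won, then an equilibrium is reachable;
\item if a run reaches an equilibrium in $\tau$ steps, then the deadline game can be won in at most $\tau$ moves.
\end{enumerate}
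\end{proposition}
\begin{proof}
\emph{Construction.} For $\kappa=1,2$, let $W_\kappa$ be the concatenation of the words of all tokens of class $\kappa$, followed by two copies of every cell that is on none of their lists. Every cell occurs exactly twice in $W_\kappa$. Take the clock with $H=8|C|+3$, $\ell=H+8$, and homes
\[
(h_0,\dots,h_{H-1})=(o,\ o,\ z,\ W_1,\ W_1,\ W_2,\ W_2).
\]
We refer to the four copies of $W_1$ and $W_2$ as \emph{blocks}. The minor candidates are $o$, the cells, and a private \emph{exit} for each piece. Every cell gets $B-10$ fixed votes, and every exit gets $B-1$.

The voters outside the clock are as follows. All of them have $k=r+1$.
\begin{itemize}
\item A token of class $\kappa$ becomes a voter with $r=\ell+4\kappa$. She likes the cells of its list, in that order, and then its exit.
\item A guard becomes a voter with $r=\ell+11$. She likes its cell and then its exit.
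\item Every fixed vote, including those of Section~\ref{sec:clock}, is cast by a voter with $r=\ell+13$ who ranks that candidate first.
\end{itemize}

Call a profile \emph{regular} if the fixed voters are truthful, the clock is in some phase, and every piece votes for a candidate she likes. A regular profile represents a position of the deadline game, where a vote for an exit means that the piece has left. The truthful profile is regular, has phase $U_0$, and represents the initial position. We now determine all the moves in a regular profile. All deficits in all views are at least $\ell-1-H=7$, so Lemma~\ref{lem:resp} applies.

\medskip\noindent
\emph{The clock and the fixed voters.} A cell other than $z$ is the home of eight climbers and holds at most two pieces, so it has at most $B$ votes. The exits and $o$ also have at most $B$ votes. Cell $z$ is the home of nine climbers. Thus Lemma~\ref{lem:clock} applies, and the alarm is on exactly when these nine climbers and two tokens vote for $z$.

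A fixed voter for $w$ stays by Lemma~\ref{lem:resp}(c), since $w$ is her default action. Any other fixed voter sees a deficit of at most $(B+\ell+2)-(B-11)=\ell+13$ for her candidate, and stays by Lemma~\ref{lem:resp}(a).

\medskip\noindent
\emph{The pieces.} A piece sees a deficit of at most $\ell+3$ for her exit, so it is always viable. By Lemma~\ref{lem:resp} she stays if her current candidate is viable, and otherwise moves to her most preferred viable candidate. In particular she never leaves her exit.

Let $w$ have $B+\ell+e$ votes, where $e\in\{0,1,2\}$. Fix a piece and a cell $c$ that she likes. Let $\eta\in\{0,1\}$ be the number of other pieces on $c$. Let $v$ be the number of climbers $x_j$, $j\ge3$, whose home is $c$ and who vote for $u$. Then
\[
d(c)=\ell+e+2+v-\eta,
\]
except that $d(z)$ is smaller by one when $x_2$ is at home. In that case $v=0$, and $z$ is viable either way.

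For a guard, $c$ is therefore viable unless $e=2$, $v=8$ and $\eta=0$. So a guard can exit only when she is alone, and then she has this move in phase $D_H$.

For a token $g$ of class $\kappa$,
\begin{equation}\label{eq:viable}
c\text{ is viable}\iff v\le 4\kappa-2-e+\eta .
\end{equation}
We claim that every phase determines a time $t$ such that $c$ is viable exactly when its deadline exceeds $t$. In phase $E$ we have $v=0$ and all cells are viable, so we take $t=0$. In phase $V$ we have $v=8$ and no cell is viable, so we take $t$ to be the length of $g$'s word.

In the phases $D_j$, where $e=2$, consider the first copy of $W_\kappa$. In the phases $U_j$, where $e=0$, consider the second copy. In both cases $c$ occurs exactly $4\kappa-2-e$ times in the preceding blocks. Among the climbers that correspond to $g$'s word in the chosen block, let $t$ be the number who vote for $u$. If no climber of the block votes for $u$, then $t=0$ and all cells are viable. If all of them do, then $t$ is the length of the word and no cell is viable. Otherwise, \eqref{eq:viable} says that $c$ occurs at most $\eta$ times among the first $t$ letters of the word. This means that its deadline exceeds $t$, and proves the claim. Note that every $t$ from $0$ to the length of the word arises in some phase $U_j$.

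Consequently all reachable profiles are regular, and every move of a piece is legal in the deadline game. Conversely, every legal move is the response of that piece in a suitable phase.

\medskip\noindent
\emph{Equilibria.} Take any regular profile in phase $D_0$ with two tokens on $z$. The alarm is on, so no clock voter moves. Also $v=0$ for all cells, so no piece moves. Such a profile is therefore an equilibrium, and one is easy to write down.

Suppose that the deadline game can be won, and fix a shortest winning sequence. Until its last move the alarm is off. So before each move of the sequence, the scheduler can advance the clock to a suitable phase and then select the piece. The last move is made by a token, in a phase $U_j$. The scheduler then advances the clock to $D_0$, which gives an equilibrium.

Conversely, a reachable equilibrium is regular and no clock voter has a move in it. By Lemma~\ref{lem:clock} the alarm is on, so two tokens stand on $z$. The moves of the pieces along the run thus win the deadline game.
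\end{proof}

\begin{theorem}\label{th:pspace}
Under the $\ell_1$ metric, it is PSPACE-complete to decide whether truth-biased voters with given parameters $0<r_i<k_i$, who move one at a time, can reach a voting equilibrium from the truthful profile. This holds even if an equilibrium of the game is part of the input.
\end{theorem}
\begin{proof}
Hardness follows from Propositions~\ref{prop:machine} and~\ref{prop:embed} with $B=10$. For membership, a response can be computed in polynomial space by enumerating the possible states. We can therefore guess a run of fewer than $m^n$ steps while storing only the current profile and a counter. Nondeterministic polynomial space equals PSPACE \citep{Savitch70}.
\end{proof}

\begin{theorem}\label{th:exp}
For infinitely many $n$ there is a game with $n$ truth-biased voters, all with $k_i>r_i$, and $O(n)$ candidates, such that under the $\ell_1$ metric an equilibrium is reachable, but every run that reaches one has $2^{\Omega(n)}$ steps.
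\end{theorem}
\begin{proof}
Apply both propositions, with $B=10$, to a fixed Turing machine that counts in binary on $\nu$ squares and accepts on overflow. It takes $2^{\Omega(\nu)}$ steps, and the voting game has $\Theta(\nu)$ voters and $O(\nu)$ candidates.
\end{proof}

A shortest run never repeats a profile, so it has fewer than $m^n$ steps. The exponent in Theorem~\ref{th:exp} is thus optimal up to a factor of $O(\log m)$.

\subsection{The multiplicative metric}\label{sec:mult}
Under the multiplicative metric with radius $\mu$, a state $\s'\in\mathbb N^m$ is possible if
\[
s(c)/(1+\mu)\le s'(c)\le(1+\mu)s(c)\quad\text{for all }c.
\]
Radii are now rational numbers. When the scores are large, we can choose them so as to reproduce the thresholds of Lemma~\ref{lem:resp} exactly. The calculation is in the appendix.

\begin{theorem}\label{th:mult}
Under the multiplicative metric, Theorem~\ref{th:pspace} holds as stated, and Theorem~\ref{th:exp} holds with $2^{\Omega(n^{1/3})}$ in place of $2^{\Omega(n)}$.
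\end{theorem}

Every strategic move in our runs goes either to a viable candidate, or to $w$ in the presence of a threat. The proof of Lemma~\ref{lem:resp} shows that both are undominated. Our results therefore remain true if strategic moves are restricted to undominated candidates, as in \citet{Meir15}. Under the multiplicative metric and this restriction, Meir's theorem gives convergence without bias, so the hardness is due to the truth-bias moves.

\section{Discussion}

\subsection{The results and the desiderata}
None of the criteria of Section~\ref{sec:des} holds for all diverse biased populations. Reachability fails already for lazy voters with three candidates and two adjacent uncertainty levels. For truth-biased voters, short paths need not exist, and prediction is PSPACE-complete. The last result also bears on the uniformly random scheduler used in the simulations of \citet{MLR14}: it converges with positive probability exactly when an equilibrium is reachable.

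These are worst-case statements, and they are consistent with fast convergence on typical profiles. They also concern the votes rather than the winner, who never changes in our runs.

\subsection{Conclusion and future work}
The assumption of a common $r$ separates convergence in $3nm$ steps from dynamics that can simulate any polynomial-space computation. Several questions remain open.

First, under $\ell_1$ our climbers have $k=r+1$, the strongest bias that the condition $k>r$ permits. We do not know whether a sufficiently large margin $k_i-r_i$ restores reachability. Second, the hardness proof uses many uncertainty levels, and it relies on climbers returning to their homes. It does not cover a bounded number of levels, or populations of lazy voters only. Finally, in the games of Theorem~\ref{th:exp} a poor choice of moves can make all equilibria unreachable. It would be interesting to find games in which every scheduler converges, but only after exponentially many steps.

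\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:resp}}
We use only the following facts, for $\lambda\in\{r,k\}$ and $c\ne w$.
\begin{enumerate}
\item[(F1)] If $d(c)\ge\lambda$, then $s'(c)\le s'(w)$ for all $\s'\in S(\lambda)$. If $d(c)>\lambda$, the inequality is strict.
\item[(F2)] If $d(c)\le\lambda$, then in some state of $S(\lambda)$ a vote for $c$ elects $c$, and every other action elects $w$.
\item[(F3)] If $d(c)<\lambda$, then in some state of $S(\lambda)$ a vote for $w$ elects $w$, and every other action elects $c$.
\end{enumerate}
Fact (F1) holds since $s'(w)-s'(c)\ge d(c)-\lambda$. For (F2) add $d(c)$ votes to $c$, and for (F3) add $d(c)+1$. Here we use that all deficits are positive and that $w$ wins ties.

Call an action \emph{void} on $S(\lambda)$ if it has the same outcome as $\bot$ in all of its states. Say that $c$ wins \emph{unaided} in $\s'$ if $f(\s',\bot)=c$. We always have $f(\s',a)\in\{a,f(\s',\bot)\}$, so a vote for the favorite is never worse than $\bot$. By (F1), a vote for $c\neq w$ is void on $S(\lambda)$ if $d(c)>\lambda$, and $c$ can win unaided in a state of $S(\lambda)$ only if $d(c)<\lambda$.

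\medskip\noindent
(a) By (F2), a viable candidate $r$-beats and $k$-beats every other action. So it is undominated, and the voter keeps it.

\medskip\noindent
(b) The action $a$ is void on $S(r)$. So is every liked candidate that is not viable, and hence no such candidate dominates $a$.

Let $c$ be the most preferred viable candidate. If there is none but there is a threat, let $c=w$. By (F2) or (F3) respectively, $c$ $r$-beats $a$. For $a$ to $r$-beat $c$, a candidate preferred to $c$ would have to win unaided in a state of $S(r)$. That candidate would be viable, contrary to the choice of $c$. So $c$ dominates $a$, and it is the most preferred candidate that does.

If there is no viable candidate and no threat, then $a$ elects $w$ throughout $S(r)$, and no action does better. So nothing dominates $a$. If $a\ne\bot$ and $d(a)\le k$, then $a$ $k$-beats every other action by (F2). Otherwise $a$ is void on $S(k)$, and does not $k$-beat the default action.

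\medskip\noindent
(c) If some disliked $c$ has $d(c)<\lambda$, then $w$ $\lambda$-beats every other action by (F3). If there is no such $c$, then no disliked candidate wins unaided in $S(\lambda)$. In that case $w$ does not $\lambda$-beat $\bot$, and hence does not $\lambda$-beat the favorite either.

With a threat, the first observation applies to both radii, so $w$ is undominated and is kept. With no threat and a viable favorite, the second observation and (F2) show that the favorite dominates $w$. With no threat and no viable candidate, a vote for $w$ elects $w$ throughout $S(r)$ and no action does better. So nothing dominates $w$, and the two observations with $\lambda=k$ determine whether it is kept. \qed

\subsection{Proof of Proposition~\ref{prop:machine}}

\paragraph{Places and rules}
A \emph{head place} is a pair (state, square), and a \emph{tape place} is a pair (square, symbol). The head places form one \emph{group}, and the tape places of each square form a group. A configuration is a set with one place from each group. Let $K_0,K_1,\dots$ be the successive configurations of the machine.

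Every transition at every square gives a \emph{rule} $\rho=(\alpha,\gamma\to\alpha',\gamma')$. Here $\alpha,\alpha'$ are head places, and $\gamma,\gamma'$ are tape places of one square. If $\alpha,\gamma\in K_j$, then replacing them with $\alpha',\gamma'$ yields $K_{j+1}$.

We may assume that the machine accepts by halting at one particular head place $\alpha^*$. We add a dummy rule $(\alpha^*,\gamma\to\alpha^*,\gamma)$ for an arbitrary tape place $\gamma$. It does not change any configuration.

\paragraph{The game}
There is a token of class 1 for every place, and a token of class 2 for every rule. We name each token after its place or rule. Every token has two private cells, $\st$ and $\id$. All start cells are guarded, except those of the places in $K_0$.

Every rule $\rho=(\alpha,\gamma\to\alpha',\gamma')$ has four \emph{shared} cells $\rho^1,\rho^2,\rho^3,\rho^4$, which it shares with $\alpha,\gamma,\alpha',\gamma'$, respectively. The target $z$ is the cell $\rho^1$ of the dummy rule.

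For a place, let $\Out$ be the sequence of its shared cells with superscript 1 or 2, and $\In$ the sequence of those with superscript 3 or 4, each in a fixed order. Its token has
\[
\text{list: }\ \st,\Out,\id,\In;\qquad
\text{word: }\ \st,\In,\Out,\Out,\st,\id,\id,\In .
\]
For a rule token, the following table gives the list from left to right, and the two positions of each cell in the word.
\begin{center}
\begin{tabular}{l|cccccc}
 & $\st$ & $\rho^3$ & $\rho^4$ & $\rho^2$ & $\id$ & $\rho^1$\\ \hline
deadline with no other piece & 1 & 3 & 5 & 2 & 10 & 6\\
deadline with another piece & 9 & 4 & 8 & 7 & 11 & 12
\end{tabular}
\end{center}
The number of cells is linear in the number of places and rules, as required.

\paragraph{Simulating the machine}
A place token can make the following moves.
\begin{itemize}
\item If it is alone on $\st$ or on an $\In$ cell, and no other piece is on its list, it can go to any $\Out$ cell. It chooses the time just before that cell's deadline.
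\item From $\st$ or an $\Out$ cell it can go to $\id$. It chooses the position of the second $\st$ as its time.
\item From $\id$ it can go to an $\In$ cell if that is its only occupied $\In$ cell. It chooses the position of the second $\id$ as its time.
\end{itemize}

Say that a position \emph{displays} $K_j$ if the guards are gone, the token of each place in $K_j$ stands alone on $\st$ or on an $\In$ cell, and all other tokens are idle. We reach a position that displays $K_0$ by sending each guarded token to $\id$ (a rule token chooses time 9) and then removing the guards.

Suppose that $K_j$ is displayed, and that $\rho=(\alpha,\gamma\to\alpha',\gamma')$ applies to it. Make the following moves.
\begin{enumerate}
\item Token $\alpha$ goes to $\rho^1$, and $\rho$ joins it (time 10). Then $\alpha$ goes to $\id$.
\item Token $\gamma$ goes to $\rho^2$, and $\rho$ joins it (time 6). Then $\gamma$ goes to $\id$.
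\item Token $\rho$ goes to $\rho^3$ (time 2), and $\alpha'$ joins it.
\item Token $\rho$ goes to $\rho^4$ (time 4), and $\gamma'$ joins it.
\item Token $\rho$ goes to $\id$ (time 9).
\end{enumerate}
When $\rho$ moves in step 2, the cell $\rho^4$ is empty, since $\gamma'$ is either equal to $\gamma$ or idle. After step 2, both $\alpha'$ and $\gamma'$ are idle. Given this, the table shows that all the moves are legal. The final position displays $K_{j+1}$. If the machine accepts, the first two moves of step 1 for the dummy rule then win the game.

\paragraph{There are no shortcuts}
We associate with every position a multiset of places, called its \emph{claims}.
\begin{itemize}
\item Every occupied shared cell contributes one claim, whether it holds one token or two. The claim is the place that shares the cell.
\item A place token that is alone on its start cell contributes its place.
\item The token of $\rho=(\alpha,\gamma\to\alpha',\gamma')$ contributes an extra claim $\alpha$ while on $\rho^2$, and an extra claim $\gamma'$ while on $\rho^3$.
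\end{itemize}
We prove by induction that after any $\tau$ moves, the multiset of claims is contained in the set $K_j$ for some $j\le\tau$. In particular, there are never two claims in the same group. Initially the claims are exactly $K_0$.

A token cannot enter an empty start cell, whose deadline is 1, and a guard cannot leave while the token is with it. Hence a rule token is never alone on its start cell, and the move of a guard does not affect the claims. Leaving a cell never adds a claim. So it suffices to examine the destination of a token, whose deadline is always later than that of the cell it leaves.

A place token adds a claim only by entering an empty shared cell. The deadline of that cell lies in the prefix $\st,\In,\Out$ of its word, and so does the deadline of the cell it leaves. Thus the token was alone on its start cell or on a shared cell. The same claim is removed there, and the multiset does not change.

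Now consider the token of $\rho=(\alpha,\gamma\to\alpha',\gamma')$. The cell it leaves has deadline at least 2. Going to a private cell, or leaving the game, adds no claim. Four destinations remain.
\begin{itemize}
\item \emph{To $\rho^1$.} Since $\id$ precedes $\rho^1$ on the list, the chosen time is at least 10. So $\rho^1$ is already occupied, and no claim is added.
\item \emph{To $\rho^2$.} Its deadline must be 7, so it is occupied and already claims $\gamma$. The token leaves a cell with deadline between 3 and 6. If that cell were $\rho^3$ or $\rho^4$, there would also be a claim $\gamma'$, giving two claims in one group. So the token was alone on $\rho^1$. The claim $\alpha$ is removed there and returns as the extra claim.
\item \emph{To $\rho^3$.} The token leaves another cell with deadline at most 3, so it was alone on $\rho^2$. The claims $\alpha,\gamma$ are removed, and at most $\alpha',\gamma'$ are added. Since $\alpha,\gamma\in K_j$, the rule applies to $K_j$. The new claims are thus contained in $K_{j+1}$, or in $K_j$ if $\rho$ is the dummy rule.
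\item \emph{To $\rho^4$.} If it is occupied, no claim is added. Otherwise $\gamma'$ is added, and the token leaves a cell with deadline at most 4. If that cell is $\rho^3$, the extra claim $\gamma'$ is removed. If not, the token was alone on $\rho^2$, and we argue as in the previous case.
\end{itemize}
This completes the induction. If the game is won after $\tau$ moves, then $z$ is occupied and claims $\alpha^*$. Hence $\alpha^*\in K_j$ for some $j\le\tau$, and the machine accepts within $\tau$ steps. \qed

\subsection{Proof of Theorem~\ref{th:mult}}
All radii in the construction of Proposition~\ref{prop:embed} lie between $8$ and $R=\ell+14$. Take $B=R^2$, and let $\sigma=B+\ell-1$. In every view of a regular profile we have $\sigma\le s(w)\le\sigma+3$, and all deficits are at least 2. We replace each radius $\lambda$ by a multiplicative radius $\mu(\lambda)$ whose set of possible states satisfies (F1)--(F3) in these views.

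Let $\lambda^-=\lfloor\lambda/2\rfloor$ and $\lambda^+=\lceil\lambda/2\rceil$, and define
\[
\mu=\mu(\lambda)=\max\left\{\frac{\lambda^-}{\sigma-\lambda},\ \frac{\lambda^+}{\sigma-\lambda^+}\right\}\le1 .
\]
We claim that
\begin{equation}\label{eq:mu}
\mu<\min\left\{\frac{\lambda^-+1}{\sigma+3-\lambda},\ \frac{\lambda^++1}{\sigma+2-\lambda^+}\right\}.
\end{equation}
The first term of the maximum is below the two bounds because $3\lambda^-<\sigma-\lambda$ and $\lambda^-(\lambda^-+2)<\sigma-\lambda$, respectively. The second term is below the first bound because $\lambda^+\le\lambda^-+1$ and $\lambda^->3$. It is below the second bound because $3\lambda^+<\sigma$. All of these inequalities follow from $8\le\lambda\le R$ and $\sigma\ge R^2$.

When $\lambda$ grows by one, so does one of $\lambda^-,\lambda^+$. Hence \eqref{eq:mu} also shows that $\mu(\lambda)$ is strictly increasing, and the condition $r_i<k_i$ is preserved.

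The possible states form a product of integer intervals, one for each candidate. By the definition of $\mu$ and \eqref{eq:mu},
\[
\left\lfloor\frac{\mu\,s(w)}{1+\mu}\right\rfloor=\lambda^+
\qquad\text{and}\qquad
\bigl\lfloor\mu\,(s(w)-\lambda)\bigr\rfloor=\lambda^- .
\]
So the lowest possible score of $w$ is $\theta=s(w)-\lambda^+$, and the highest possible score of a candidate with deficit $\lambda$ is also $\theta$. The highest possible score of $c$ is strictly increasing in $s(c)$, which gives (F1).

Since $d(c)\ge2\ge1+\mu$, the lowest possible score of every $c\ne w$ is at most $\theta-1$. Give all candidates their lowest scores. Raising $c$ to $\theta$ then gives the state required by (F2), and raising it to $\theta+1$ gives the state required by (F3).

Thus Lemma~\ref{lem:resp}, with the original integer thresholds, describes the responses in all regular profiles, and Proposition~\ref{prop:embed} holds under the multiplicative metric. The proofs of Theorems~\ref{th:pspace} and~\ref{th:exp} now apply with $B=R^2$. The counting machine yields $n=\Theta(\nu^3)$ voters, which gives the bound $2^{\Omega(n^{1/3})}$. \qed

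\end{document}
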